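\documentclass{llncs}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\Amf}{\mathfrak{A}}
\newcommand{\Bmf}{\mathfrak{B}}
\newcommand{\Cmf}{\mathfrak{C}}
\newcommand{\Gmf}{\mathfrak{G}}
\newcommand{\Wmf}{\mathfrak{W}}
\newcommand{\Kmc}{\mathcal{K}}
\newcommand{\Omc}{\mathcal{O}}
\newcommand{\Dmc}{\mathcal{D}}
\newcommand{\Smc}{\mathcal{S}}
\newcommand{\mn}[1]{\mathsf{#1}}
\newcommand{\sig}{\mathrm{sig}}
\newcommand{\cons}{\mathrm{cons}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\TwoExp}{\textsc{2ExpTime}}
\newcommand{\ThreeExp}{\textsc{3ExpTime}}

\begin{document}

\title{Separating Tuples by Guarded Negation Formulas: \\
Strong Separability with Signature is 3ExpTime-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We determine the complexity of strong separability with signature in the
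guarded negation fragment GNF. Given a GNF knowledge base, positive and
negative example tuples, and a signature, the question is whether some
GNF-formula over the signature is entailed at the positive examples and
refuted at the negative ones. Jung, Lutz, Pulcini, and Wolter inferred from
Craig interpolation that this problem is \TwoExp-complete and that GNF
separates whatever first-order logic (FO) does. This is correct for examples
that are single constants. We show that, with the standard constant-free
syntax of GNF, both statements fail for pairs. The problem is
\ThreeExp-complete, and it is hard already for a fixed database, a fixed
signature for separation, and relations of arity at most two. Boolean
combinations of GNF-formulas do have the separating power of FO on GNF
knowledge bases. Doubly exponentially many formulas are sufficient for this
and sometimes necessary, and with any fixed number of formulas the problem
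stays \ThreeExp-hard.
\end{abstract}

\section{Introduction}

A user who cannot write down a query or a concept can often still point to
data items that it should and should not return. Turning such labels into a
formula is the task of concept learning in description logic
(DL)~\cite{LH10,FJLPW19} and of query reverse engineering~\cite{BR17}. In the
former the examples are individuals, while in the latter they are usually
tuples. The guarded negation fragment GNF of first-order logic
(FO)~\cite{BCS15} is an attractive language for both. It is decidable, it
expresses all unions of conjunctive queries and all sentences of the guarded
fragment GF, and it corresponds to a natural fragment of SQL~\cite{BCO12}.
Unlike GF, it has the Craig interpolation property (CIP)~\cite{BBC18,BCV16},
and in a precise sense it is the smallest extension of GF that
does~\cite{CC24}.

Jung, Lutz, Pulcini, and Wolter~\cite{JLPW20} ask whether a suitable formula
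exists when the data comes with an ontology and the formula may only use
symbols from a given signature $\Sigma$. In the \emph{strong} version of
their problem, the knowledge base (KB) has to entail the formula at each
positive example and its negation at each negative one. They relate this to
interpolation and arrive at the following picture. For GF, which lacks the
CIP, strong separability is \ThreeExp-complete. For GNF, their Theorem~9
states that it is \TwoExp-complete, like satisfiability, and that it
coincides with separability by FO-formulas. The subsequent
paper~\cite{JLPW21} develops the approach for DLs with nominals, GF, and the
two-variable fragment.

In this paper, we determine how far the result on GNF extends. Its proof
applies the CIP to an implication whose conclusion is the negated description
of a negative example. If examples are single constants, this negation is
guarded and the proof is sound. If they are pairs, it is not guarded. We show
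that the gap cannot be closed by another argument. Throughout, GNF has the
syntax of~\cite{BCS15,BBC18} and, as in~\cite{JLPW20}, formulas contain no
constants.

Our main result is that strong GNF-separability with signature is
\ThreeExp-complete. By the time hierarchy theorem, it is thus not in \TwoExp.
The lower bound needs only one positive and one negative pair, a fixed
database with two atoms, a fixed $\Sigma$, and relations of arity at most
two. All hard instances are separated by the FO-formula $\neg S(x_1,x_2)$. In
contrast, the \ThreeExp\ lower bound for interpolant existence in GF depends
on unbounded arity, and the problem is in \TwoExp\ when the arity is
bounded~\cite{JW21}. The reduction in~\cite{JLPW20} therefore puts strong
GF-separability in \TwoExp\ for a fixed database and bounded arity. On such
inputs, it is the logic with the CIP that has the harder separability
problem.

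We then measure the distance between GNF and FO as separating languages for
GNF-KBs. They are equally powerful if every positive example is a single
constant or is guarded by a $\Sigma$-atom of the database. In general,
FO-separability coincides with separability by a Boolean combination of
GNF-formulas, so Theorem~9 of~\cite{JLPW20} is true for the Boolean closure
of GNF. A related result for DL-KBs is given in~\cite{JLPW21}. We show that
doubly exponentially many GNF-formulas always suffice and are sometimes
needed. If their number is bounded by any constant, separability is again
\ThreeExp-hard. In particular, it does not help to admit negations of
GNF-formulas as separators as well.

Our proofs build on several earlier ideas. Checking a computation by counters
that run with all possible offsets on indistinguishable trees is the method
of~\cite[Section~7]{JLPW20}, also used in~\cite{AJMOW23,JW21,KTWZ25}.
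Comparing addresses under existential quantifiers is a technique from the
study of unary negation~\cite{CS13}. What is new in the lower bound is the
way in which an unguarded pair forces the trees to be indistinguishable. The
upper bound follows the elimination procedures for sets of types
in~\cite{JLPW20,JW21}, but has to deal with a relation between tuples that is
not symmetric. This asymmetry was noted by B\'ar\'any, Benedikt, and ten
Cate~\cite{BBC18}, whose model theory of GNF we draw on throughout.

\section{Preliminaries}

A \emph{signature} is a set of relation symbols of arity at least one. A
\emph{database} $\Dmc$ is a finite set of ground atoms, and $\cons(\Dmc)$ is
its set of constants. An \emph{ontology} $\Omc$ is a finite set of
constant-free sentences, and a \emph{KB} is a pair $\Kmc=(\Omc,\Dmc)$.
Distinct constants may denote the same element of a model. We write
$\sig(\Kmc)$ for the set of relation symbols in $\Kmc$, $||\Kmc||$ for the
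length of $\Kmc$, and $[\vec c]$ for the set of components of a tuple
$\vec c$. We view a structure as a domain together with a set of
\emph{facts} $R(\vec c)$. A fact with $R\in\Sigma$ is a
\emph{$\Sigma$-fact}, and a \emph{$\Sigma$-homomorphism} is a map that
preserves $\Sigma$-facts. A set of elements is \emph{$\Sigma$-guarded} if it
is a singleton or equals $[\vec c]$ for a $\Sigma$-fact $R(\vec c)$.

The formulas of \emph{GNF} are given by
\[
\varphi ::= R(\vec x)\mid x=y\mid \varphi\wedge\varphi\mid
\varphi\vee\varphi\mid \exists x\,\varphi\mid \alpha\wedge\neg\varphi,
\]
where the \emph{guard} $\alpha$ is a relational atom or an equality that
contains all free variables of the negated formula. Guards $x=x$ are left
implicit. If they are the only guards, the formula belongs to the \emph{unary
negation fragment UNF}. GNF$(\Sigma)$, UNF$(\Sigma)$, and FO$(\Sigma)$ denote
the restrictions to relation symbols from $\Sigma$. Let $\varphi,\psi$ be in
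GNF. We count $\forall\vec x(\varphi\rightarrow\psi)$ as a GNF-sentence if
$\psi$ has at most one free variable or some atomic conjunct of $\varphi$
contains all its free variables. Satisfiability of GNF-sentences is
\TwoExp-complete~\cite{BCS15}.

An \emph{assignment} is a map from a finite set $X$, whose members we treat
as variables, into a structure. For assignments $f,g$ on the same set,
possibly into different structures, we write $f\Rightarrow g$ if every
GNF$(\Sigma)$-formula that is true under $f$ is true under $g$. The signature
$\Sigma$ will be clear from the context. We use
$\Amf,\vec c\Rightarrow\Bmf,\vec d$ in the same way. Note that if
$f\Rightarrow g$ and $g$ is injective, then so is $f$. The following
properties are standard, see~\cite[Section~3]{BBC18}.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item Let $\varphi(\vec x),\psi(\vec x)$ be FO-formulas such that no
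GNF$(\Sigma)$-formula $\chi(\vec x)$ satisfies
$\varphi\models\chi\models\neg\psi$. Then there are $\omega$-saturated
$\Amf\models\varphi(\vec c)$ and $\Bmf\models\psi(\vec d)$ with
$\Amf,\vec c\Rightarrow\Bmf,\vec d$.
\item If $f\Rightarrow g$ and $g$ maps into an $\omega$-saturated structure,
then for every assignment $f'$ extending $f$ there is a $g'$ extending $g$
with $f'\Rightarrow g'$.
\item If $f\Rightarrow g$ and the image of $f$ is $\Sigma$-guarded, then
$g\Rightarrow f$.
\end{enumerate}
\end{lemma}

\begin{proof}
For Point~1, compactness and closure under conjunction give
$\Bmf\models\psi(\vec d)$ such that $\vec d$ satisfies all
GNF$(\Sigma)$-consequences of $\varphi$. Compactness and closure under
disjunction then give $\Amf\models\varphi(\vec c)$ such that $\vec c$
falsifies all GNF$(\Sigma)$-formulas that $\vec d$ falsifies. Pass to
$\omega$-saturated elementary extensions. For Point~2, the
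GNF$(\Sigma)$-formulas true under $f'$ are finitely satisfiable by extensions
of $g$, by closure under $\wedge$ and $\exists$. For Point~3, we may assume
that $f$ is injective. Then some guard $\alpha$ over $\Sigma$ contains all
variables and is true under $f$. If $\chi$ is false under $f$, then
$\alpha\wedge\neg\chi$ is true under $f$ and thus under $g$. \qed
\end{proof}

\section{Strong Separability of Tuples}\label{sec:tuples}

We recall the problem from~\cite{JLPW20}. Helper symbols make no difference
to strong separability, so we omit them.

\begin{definition}
A \emph{labeled KB} $(\Kmc,P,N)$ consists of a KB $\Kmc=(\Omc,\Dmc)$ and
non-empty sets $P,N$ of tuples over $\cons(\Dmc)$, all of one length. A
formula $\chi(\vec x)$ \emph{strongly separates} it if
$\Kmc\models\chi(\vec a)$ for every $\vec a\in P$ and
$\Kmc\models\neg\chi(\vec b)$ for every $\vec b\in N$. It is \emph{strongly
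$\mathcal L(\Sigma)$-separable} if some $\mathcal L(\Sigma)$-formula strongly
separates it.
\end{definition}

\begin{center}
\fbox{\begin{tabular}{ll}
{\small PROBLEM}: & strong GNF-separability with signature\\
{\small INPUT}: & a labeled GNF-KB $(\Kmc,P,N)$ and
$\Sigma\subseteq\sig(\Kmc)$\\
{\small QUESTION}: & does some GNF$(\Sigma)$-formula strongly separate it?
\end{tabular}}
\end{center}

\noindent
As observed in~\cite{JLPW20}, separators $\chi_{\vec a,\vec b}$ for single
examples combine into the separator
$\bigvee_{\vec a\in P}\bigwedge_{\vec b\in N}\chi_{\vec a,\vec b}$. For upper
bounds, we may thus assume $P=\{\vec a\}$ and $N=\{\vec b\}$. Let
$\varphi_{\vec a}(\vec x)$ be obtained from
$\bigwedge\Omc\wedge\bigwedge\Dmc\wedge\vec x=\vec a$ by turning the
constants into existentially quantified variables. Then $\chi$ strongly
separates $(\Kmc,\{\vec a\},\{\vec b\})$ iff
$\varphi_{\vec a}\models\chi\models\neg\varphi_{\vec b}$.

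In~\cite{JLPW20}, the non-$\Sigma$-symbols of $\varphi_{\vec a}$ and
$\varphi_{\vec b}$ are renamed apart, an atom with a fresh relation symbol is
added to each formula, and the CIP is applied. The added atom lies in the
scope of the negation in $\neg\varphi_{\vec b}$, however, and so does not
guard it. To see that this matters, we use a simple special case of the
strong GN-bisimulations of~\cite{BBC18}.

\begin{definition}
Let $h:\Amf\rightarrow\Wmf$ be a $\Sigma$-homomorphism. A \emph{section} of
$h$ is a $\Sigma$-homomorphism $g:\Wmf\rightarrow\Amf$ with $h\circ g=\id$.
We call $h$ a \emph{folding} if every $\Sigma$-guarded set in $\Amf$ is
contained in the image of some section.
\end{definition}

\begin{lemma}\label{lem:fold}
Let $h:\Amf\rightarrow\Wmf$ and $h':\Amf'\rightarrow\Wmf$ be foldings and let
$f:\Amf\rightarrow\Amf'$ be a $\Sigma$-homomorphism with $h'\circ f=h$. Then
$\Amf,\vec c\Rightarrow\Amf',f(\vec c)$ for all $\vec c$. This applies in
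particular to $f=g\circ h$, for any section $g$ of $h'$.
\end{lemma}

\begin{proof}
We use induction on formulas, for all such $h,h',f$ at once. Only guarded
negation needs an argument. Let
$\Amf\models\alpha(\vec c)\wedge\neg\chi(\vec c)$. Then
$\Amf'\models\alpha(f(\vec c))$. Since $[\vec c]$ is $\Sigma$-guarded, there
is a section $g$ of $h$ with $g(h(\vec c))=\vec c$. The $\Sigma$-homomorphism
$g\circ h':\Amf'\rightarrow\Amf$ satisfies $h\circ(g\circ h')=h'$ and maps
$f(\vec c)$ to $\vec c$. By the induction hypothesis it preserves $\chi$, and
so $\Amf'\not\models\chi(f(\vec c))$. \qed
\end{proof}

\begin{example}\label{ex:basic}
Let $\Dmc=\{H(a_1,a_2),S(b_1,b_2)\}$,
$\Omc=\{\neg\exists xy(H(x,y)\wedge S(x,y))\}$, and $\Sigma=\{S\}$. The
formula $\neg S(x_1,x_2)$ strongly separates $\vec a=(a_1,a_2)$ from
$\vec b=(b_1,b_2)$. Consider the model $\Amf$ with the fact $H(a_1,a_2)$ and
three disjoint edges $S(a_1,c)$, $S(d,a_2)$, $S(b_1,b_2)$. It folds onto a
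single $S$-edge, and Lemma~\ref{lem:fold} gives
$\Amf,\vec a\Rightarrow\Amf,\vec b$. Hence no GNF$(\Sigma)$-formula strongly
separates $\vec a$ from $\vec b$.
\end{example}

Our lower bounds use foldings of the following form. Let $\Wmf$ be a
$\Sigma$-structure and let $\Gmf$ consist of some facts of $\Wmf$ and the
elements that occur in them. Obtain $\Gmf[\Wmf]$ from $\Gmf$ by adding, for
every fact $\beta$ of $\Gmf$, a fresh copy $\Wmf_\beta$ of $\Wmf$, and then
identifying each element of $\beta$ with its copy in $\Wmf_\beta$. We write
$c^\beta$ for the copy of $c$ in $\Wmf_\beta$ and call it \emph{private} if
$c$ does not occur in $\beta$. Every fact that contains a private element of
$\Wmf_\beta$ belongs to $\Wmf_\beta$. The map $c^\beta\mapsto c$ is a folding
of $\Gmf[\Wmf]$ onto $\Wmf$, with sections $c\mapsto c^\beta$. Let $\Gmf'$ be
of the same form as $\Gmf$, with $\Gmf\subseteq\Gmf'$. For every tuple
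$\vec c$ in $\Gmf$, Lemma~\ref{lem:fold} yields
\begin{equation}\label{eq:chain}
\Gmf[\Wmf],\vec c\Rightarrow\Gmf[\Wmf],\vec c^{\,\beta}
\qquad\text{and}\qquad
\Gmf[\Wmf],\vec c\Rightarrow\Gmf'[\Wmf],\vec c.
\end{equation}
A disjoint union of such structures still folds onto $\Wmf$. Both relations
therefore also hold when the tuples are evaluated in such a union: extend the
relevant homomorphism by the identity on the other components.

We can now state the main result. The two bounds are proved in
Sections~\ref{sec:upper} and~\ref{sec:lower}, which are independent of each
other.

\begin{theorem}\label{thm:main}
Strong GNF-separability with signature is \ThreeExp-complete.
\end{theorem}

\section{Strong Separability in GNF: Upper Bound}\label{sec:upper}

Fix a labeled GNF-KB $(\Kmc,\{\vec a\},\{\vec b\})$ with $\Kmc=(\Omc,\Dmc)$
and a signature $\Sigma$. We may assume that $\Omc$ consists of
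\begin{itemize}
\item \emph{rules} $\forall\vec x(\alpha(\vec x)\rightarrow\pi(\vec x))$,
where $\alpha$ is a relational atom or $x=x$ and contains all of $\vec x$,
and $\pi$ is existential positive, possibly with equality;
\item \emph{denials} $\neg\pi$, where $\pi$ is an existential positive
sentence.
\end{itemize}
To achieve this, first rewrite $x=y\wedge\neg\varphi(x,y)$ as
$x=y\wedge(x=x\wedge\neg\varphi(x,x))$. Then, working from the inside out,
replace each subformula $\alpha(\vec x)\wedge\neg\pi$ by $U(\vec x)$ for a
fresh symbol $U$, and add the rules $U(\vec x)\rightarrow\alpha$ and
$\alpha\rightarrow U(\vec x)\vee\pi$ and the denial
$\neg\exists\vec x(U(\vec x)\wedge\pi)$. Each original sentence has now
become an existential positive $\pi$, which we write as $x=x\rightarrow\pi$.
This takes polynomial time, and the models of the old ontology are exactly
the reducts of models of the new one. Separability is thus unaffected.

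Let $\ell=||\Kmc||$. A \emph{query over} a finite set $X$ is an equality-free
conjunctive query over $\sig(\Kmc)$ that has at most $\ell$ atoms and whose
free variables are in $X$. If $f$ is an assignment from $X$ into a model of
$\Omc$, then $\tp(f)$ is the set of queries over $X$ that are true under $f$.
Such a set $t$ is a \emph{type over $X$}. The atoms in $t$ are its
\emph{facts}, and they form a structure $\langle t\rangle$ with domain $X$.
For a map $e:Z\rightarrow X$, the type $\tp(f\circ e)$ depends only on
$t=\tp(f)$ and $e$, and we denote it by $t\circ e$. If $e$ is an inclusion we
write $t|Z$, and we use the same notation for sets of types.

A \emph{typed decomposition} of a structure $\Cmf$ is an undirected tree
whose nodes $n$ carry a finite set $X_n$ of elements, called a \emph{bag},
and a type $t_n$ over $X_n$ such that
\begin{itemize}
\item for each element, the nodes whose bags contain it form a non-empty
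subtree;
\item the types of adjacent nodes $n,n'$ have the same restriction to
$X_n\cap X_{n'}$;
\item every fact of $\Cmf$ is a fact of some $t_n$.
\end{itemize}
A type $t_n$ may contain facts that are not in $\Cmf$.

\begin{lemma}\label{lem:denial}
A structure with a typed decomposition satisfies all denials in $\Omc$.
\end{lemma}

\begin{proof}
For a set $F$ of at most $\ell$ facts, let $F[X]$ be their conjunction with
all elements outside $X$ existentially quantified. Let $T$ be a finite
subtree such that each fact in $F$ belongs to a type in $T$. We show by
induction on the size of $T$ that $F[X_n]\in t_n$ for every $n\in T$.

Let $T_1,\dots,T_k$ be the components of $T$ without $n$, and let
$n_i\in T_i$ be adjacent to $n$. Split $F$ into a set $F_0$ of facts of $t_n$
and sets $F_i$ of facts of types in $T_i$. By the induction hypothesis,
$F_i[X_{n_i}]\in t_{n_i}$. Its consequence $F_i[X_n\cap X_{n_i}]$ is in
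$t_{n_i}$ and hence in $t_n$. By connectedness, this query is $F_i[X_n]$, and
an element outside $X_n$ occurs in at most one $F_i$. Thus $F[X_n]$ is
equivalent to the conjunction of $F_0[X_n],\dots,F_k[X_n]$ and belongs to
$t_n$.

Now let $\neg\pi$ be a denial. After eliminating equalities, $\pi$ is a
disjunction of queries over $\emptyset$. If one of them is true in the
structure, then by the above it is in some $t_n$ and thus true in a model of
$\Omc$. This is impossible. \qed
\end{proof}

The algorithm works with mosaics. A mosaic describes finitely many elements
of a model together with their image under a map that preserves
GNF$(\Sigma)$. It records one type for the elements themselves and a set of
types for the image. This set collects the types of all tuples to which the
image is in turn related by $\Rightarrow$.

\begin{definition}
A \emph{mosaic} $m=(X,t,e,Y,\Phi)$ consists of a set $X$ with
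$1\le|X|\le\ell$, a type $t$ over $X$, a surjection $e:X\rightarrow Y$, and a
set $\Phi$ of types over $Y$ such that
\begin{description}
\item[(M1)] $e$ maps every $\Sigma$-fact of $t$ to a fact of every
$u\in\Phi$;
\item[(M2)] if $Z$ is $\Sigma$-guarded in $\langle t\rangle$, then $e$ is
injective on $Z$ and $t|Z=(u\circ e)|Z$ for some $u\in\Phi$.
\end{description}
We put $m|Z=(Z,t|Z,e|Z,e(Z),\Phi|e(Z))$. A set $\Smc$ of mosaics is
\emph{good} if it is closed under renaming the members of $X$ and $Y$, and
every $m=(X,t,e,Y,\Phi)$ in $\Smc$ satisfies the following:
\begin{description}
\item[(G1)] if $Z$ is $\Sigma$-guarded in $\langle t\rangle$, $Z'=e(Z)$, and
$u\in\Phi$, then $(Z',u|Z',\id,Z',\Phi|Z')\in\Smc$;
\item[(G2)] if $\alpha\rightarrow\pi$ is a rule and
$\langle t\rangle\models\alpha(\vec c)$, then there is
$m'=(X',t',e',Y',\Phi')\in\Smc$ with $m'|[\vec c]=m|[\vec c]$ and
$\langle t'\rangle\models\pi(\vec c)$.
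\end{description}
Two mosaics $m_i=(X_i,t_i,e_i,Y_i,\Phi_i)$, $i\in\{1,2\}$, form an
\emph{initial pair} if there are maps $\kappa_i:\cons(\Dmc)\rightarrow X_i$
that send the atoms of $\Dmc$ to facts of $t_i$ such that
\begin{itemize}
\item $X_2=Y_2$, $e_2=\id$, and $t_2\in\Phi_2$;
\item $e_1(\kappa_1(\vec a))=\kappa_2(\vec b)$ and
$\Phi_1|[\kappa_2(\vec b)]=\Phi_2|[\kappa_2(\vec b)]$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:mosaic}
The following conditions are equivalent:
\begin{enumerate}
\item $(\Kmc,\{\vec a\},\{\vec b\})$ is not strongly GNF$(\Sigma)$-separable;
\item some good set contains an initial pair.
\end{enumerate}
\end{lemma}

\begin{proof}
``1 $\Rightarrow$ 2''. Lemma~\ref{lem:basic}(1) gives $\omega$-saturated
models $\Amf,\Bmf$ of $\Kmc$ with
$\Amf,\vec a^{\Amf}\Rightarrow\Bmf,\vec b^{\Bmf}$. All assignments in this
part of the proof map into $\Amf$ or into $\Bmf$. Put
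$\Phi(g)=\{\tp(g')\mid g\Rightarrow g'\}$. By Lemma~\ref{lem:basic}(2),
\begin{equation}\label{eq:restr}
\Phi(g)|Z=\Phi(g|Z).
\end{equation}
Let $\Smc$ consist of all $(X,\tp(f),e,Y,\Phi(g))$ such that
$1\le|X|\le\ell$, $f$ is injective, $e$ is surjective, and
$f\Rightarrow g\circ e$. Consider such a tuple. Condition~(M1) is clear.

Let $Z$ be $\Sigma$-guarded in $\langle\tp(f)\rangle$ and $Z'=e(Z)$. By
Lemma~\ref{lem:basic}(3), $(g\circ e)|Z\Rightarrow f|Z$. Hence $e|Z$ and
$g|Z'$ are injective, and~(M2) follows by~\eqref{eq:restr}. If
$g\Rightarrow g'$, then $g'|Z'\Rightarrow g|Z'$ because $g(Z')$ is
$\Sigma$-guarded. So $g'|Z'$ is injective, and the maps $g'|Z'$, $\id$,
$g|Z'$ provide the mosaic that~(G1) requires for $u=\tp(g')$.

For~(G2), let $Z=[\vec c]$. Extend $f|Z$ to an injective assignment $f'$ on a
set $X'$ of size at most $\ell$ whose image contains witnesses for
$\pi(f(\vec c))$. Extend $e|Z$ to a surjection $e'$ that sends the new
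members of $X'$ to distinct fresh objects. By Lemma~\ref{lem:basic}(2),
$g|e(Z)$ extends to some $g'$ with $f'\Rightarrow g'\circ e'$.
By~\eqref{eq:restr}, the resulting mosaic is as required. So $\Smc$ is good.

For the initial pair, let $\kappa_1(c)=c^{\Amf}$ and $\kappa_2(c)=c^{\Bmf}$,
and let $X_i$ be the image of $\kappa_i$. Use Lemma~\ref{lem:basic}(2) to
extend $\vec a^{\Amf}\mapsto\vec b^{\Bmf}$ to a map $e_1$ from $X_1$ onto a
subset $Y_1$ of $\Bmf$ that preserves GNF$(\Sigma)$, and let $e_2=\id$. In
both mosaics, take inclusion maps for $f$ and $g$. The condition on $\Phi_1$
and $\Phi_2$ holds by~\eqref{eq:restr}.

\medskip
``2 $\Rightarrow$ 1''. We first build a tree whose nodes $n$ carry mosaics
$(X_n,t_n,e_n,Y_n,\Phi_n)$ from the good set. Start with two adjacent nodes
$1$ and $2$ for the initial pair, renamed so that
$Y_1\cap Y_2=[\kappa_2(\vec b)]$. Give every node one child for each instance
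of~(G1) and of~(G2). In a (G2)-child, choose the members of $X'$ outside
$[\vec c]$ and those of $Y'$ outside $e([\vec c])$ to be fresh.

For adjacent nodes $n,n'$, the sets $\Phi_n$ and $\Phi_{n'}$ have the same
restriction to $Y_n\cap Y_{n'}$. A \emph{run} $\rho$ picks a type
$\rho_n\in\Phi_n$ for each node such that $\rho_n$ and $\rho_{n'}$ agree on
$Y_n\cap Y_{n'}$ whenever $n,n'$ are adjacent. By proceeding outwards from
$n$, every $u\in\Phi_n$ extends to a run with $\rho_n=u$.

Let $\Wmf$ have domain $\bigcup_n Y_n$ and contain, for all $n$, the
$e_n$-images of the $\Sigma$-facts of $t_n$. We assemble models of $\Kmc$
from two kinds of pieces. Each piece comes with a typed decomposition and a
$\Sigma$-homomorphism to $\Wmf$.
\begin{itemize}
\item For a run $\rho$, the piece $\Wmf_\rho$ is $\Wmf$, with bags $Y_p$,
types $\rho_p$, and the identity map. This is a typed decomposition by~(M1).
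\item For a node $n$, the piece $\Cmf_n$ is the union of all
$\langle t_p\rangle$ such that $p$ is reached from $n$ by zero or more steps
to (G2)-children. It has bags $X_p$, types $t_p$, and the map
$\bigcup_p e_p$. By~(G2), $\Cmf_n$ satisfies all rules of $\Omc$.
\end{itemize}
Suppose that $X_p$ is a bag of $\Cmf_n$, $e_p$ is injective on
$Z\subseteq X_p$, and $t_p|Z=(\rho_p\circ e_p)|Z$. Then disjoint copies of
$\Cmf_n$ and $\Wmf_\rho$ can be \emph{glued along $Z$}, by identifying each
$z\in Z$ with $e_p(z)$ and making their two nodes for $p$ adjacent. This
yields a typed decomposition again, and the two maps to $\Wmf$ agree on
identified elements. We apply the following steps exhaustively.
\begin{enumerate}
\item[(i)] For each copy of a $\Cmf_n$, each of its bags $X_p$, and each $Z$
that is $\Sigma$-guarded in $\langle t_p\rangle$, glue on a fresh $\Wmf_\rho$
along $Z$. A suitable run exists by~(M2).
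\item[(ii)] For each copy of a $\Wmf_\rho$, each node $p$, and each $Z$ that
is $\Sigma$-guarded in $\langle t_p\rangle$, let $n$ be the (G1)-child of $p$
for $Z$ and $u=\rho_p$. Glue on a fresh $\Cmf_n$ along $X_n=e_p(Z)$. This is
possible since $e_n=\id$ and $t_n=\rho_p|X_n=\rho_n$.
\end{enumerate}
Let $\Amf$ be the limit when we start with $\Cmf_1$. Let $\Bmf$ be the limit
when we start with $\Cmf_2$ and a piece $\Wmf_\rho$ with $\rho_2=t_2$, glued
along all of $X_2$. Interpret the constants by $\kappa_1$ in $\Amf$ and by
$\kappa_2$ in $\Bmf$.

Both structures satisfy $\Dmc$, and they satisfy the denials by
Lemma~\ref{lem:denial}. By~(ii), (M1), and surjectivity of the $e_p$, every
fact and every element of a copy of $\Wmf_\rho$ also belongs to a copy of
some $\Cmf_n$. The witnesses that the rules demand for it are found in that
copy. Thus $\Amf$ and $\Bmf$ are models of $\Kmc$.

The maps of the pieces combine into $\Sigma$-homomorphisms
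$h:\Amf\rightarrow\Wmf$ and $h':\Bmf\rightarrow\Wmf$. Every copy of a
$\Wmf_\rho$ provides a section, so $h$ and $h'$ are foldings by~(i). Let $g$
be the section of $h'$ provided by the copy with which we started. Then
$g(h(\vec a^{\Amf}))=g(\kappa_2(\vec b))=\vec b^{\Bmf}$.
Lemma~\ref{lem:fold} gives $\Amf,\vec a^{\Amf}\Rightarrow\Bmf,\vec b^{\Bmf}$,
which rules out a separating formula. \qed
\end{proof}

It remains to decide Condition~2. Up to renaming, there are exponentially
many queries over sets of size at most $\ell$, doubly exponentially many sets
of queries, and triply exponentially many mosaics. A set $t$ of queries over
$[\vec x]$ is a type iff the GNF-sentence
\[
\bigwedge\Omc\wedge\exists\vec x\Big(\bigwedge_{q\in t}q\wedge
\bigwedge_{q\notin t}(U(\vec x)\wedge\neg q)\Big)
\]
is satisfiable, where $U$ is fresh. This sentence has exponential size, so
all types and all mosaics can be listed in triple exponential time.
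Repeatedly deleting mosaics that violate~(G1) or~(G2) yields the largest good
set within the same time bound. We then search it for an initial pair. This
proves the upper bound in Theorem~\ref{thm:main}.

\section{Strong Separability in GNF: Lower Bound}\label{sec:lower}

We keep the database $\Dmc=\{H(a_1,a_2),S(b_1,b_2)\}$ and the examples
$\vec a,\vec b$ of Example~\ref{ex:basic}. The following result implies
\ThreeExp-hardness for every separating language between UNF and GNF.

\begin{theorem}\label{thm:lower}
There are a signature $\Sigma$ and a machine $M$ accepting a
\ThreeExp-complete language with the following property. From an input $w$,
one can compute in polynomial time a GNF-ontology $\Omc_w$ with relations of
arity at most two such that $((\Omc_w,\Dmc),\{\vec a\},\{\vec b\})$ is
\begin{enumerate}
\item strongly separated by the FO$(\Sigma)$-formula $\neg S(x_1,x_2)$;
\item strongly UNF$(\Sigma)$-separable if $M$ rejects $w$;
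\item not strongly GNF$(\Sigma)$-separable if $M$ accepts $w$.
\end{enumerate}
\end{theorem}

The idea is as follows. Every $S$-edge ends in the root of a tree that is
meant to encode a computation. Correctness of the encoding is split into
doubly exponentially many tests, and a hidden value at the root selects the
test that is enforced. The ontology connects $a_1$ to $a_2$ through
\emph{sources}, which carry all possible values. A source imposes its value
on every $S$-edge whose ends are connected through it in the same way.
Locally, this is harmless. But an $S$-edge that satisfies all
GNF$(\Sigma)$-formulas true of $\vec a$ is connected through look-alikes of
all sources, and so its tree has to pass all tests.

\paragraph{Computations.}
By~\cite{CKS81} and padding, there is a one-tape alternating Turing machine
$M$ that accepts a \ThreeExp-complete language and works as follows on inputs
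$w=w_1\cdots w_n$, where we assume $n\ge2$. The tape has cells $0,\dots,L-1$
with $L=2^{2^n}$. The input and the head start at cell~$1$, and the head
never visits the cells $0$ and $L-1$. There is one rejecting state. In every
other state, $M$ has two possibly equal transitions for each tape symbol,
numbered $0$ and $1$. The initial state $q_0$ is existential and its two
transitions coincide. Accepting states are replaced by loops, so $M$ accepts
iff the existential player can avoid the rejecting state forever.

Let $\Gamma$ consist of the tape symbols, including the blank $\Box$, and all
triples $(q,c,d)$ with $q$ a non-rejecting state, $c$ a tape symbol, and
$d\in\{0,1\}$. A triple marks the head position and announces the transition
to be taken. For $\vec\gamma\in\Gamma^3$, let
$\Delta(\vec\gamma)\subseteq\Gamma$ be the set of possible contents of the
middle cell one step later. If the head is then on this cell, in state $q$
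and reading $c$, this set is $\{(q,c,0),(q,c,1)\}\cap\Gamma$, which is empty
if $q$ is rejecting. Otherwise it consists of one tape symbol. Windows with
several heads will not arise.

Let $\iota_0\cdots\iota_L=\Box\,(q_0,w_1,0)\,w_2\cdots w_n\,\Box\cdots\Box$.
For $v<L$, a finite or infinite word $\gamma_0\gamma_1\cdots$ \emph{passes
test $v$} if the following hold whenever the positions exist:
\begin{itemize}
\item $\gamma_{i+L-1}\in\Delta(\gamma_{i-2},\gamma_{i-1},\gamma_i)$ for all
$i\ge2$ with $v+i\equiv0\pmod L$;
\item if $v=0$, then $\gamma_j=\iota_j$ for all $j\le L$.
\end{itemize}
An infinite word passes all tests iff it is a sequence of non-rejecting
configurations of length $L$ that starts with the initial one and follows the
announced transitions, the first of which is~$0$. Windows that straddle two
configurations cause no harm, as the border cells are always blank.

A \emph{$\Gamma$-tree} is a $\Gamma$-labeled tree without leaves in which
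every node that has a child labeled $(q,c,d)$, with $q$ universal, also has a
child labeled $(q,c,1-d)$. It passes a test if all its branches do.

\begin{lemma}\label{lem:atm}
$M$ accepts $w$ iff some $\Gamma$-tree passes all tests.
\end{lemma}

\begin{proof}
If $M$ accepts, encode as words all computations that follow a fixed winning
strategy whose first choice is~$0$. Their non-empty finite prefixes form the
required tree. Conversely, consider the configurations that occur on branches
of a $\Gamma$-tree passing all tests. They include the initial one, none is
rejecting, and each has a successor among them. If a universal configuration
occurs and announces $d$, then another branch splits off at the head position
and announces $1-d$. It carries the same configuration, since that is
determined by the preceding $L$-block. So both successors occur, and $M$
accepts. \qed
\end{proof}

We set $\Sigma=\{R,S,E\}\cup\{A_\gamma\mid\gamma\in\Gamma\}$, with $R,S,E$
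binary and the $A_\gamma$ unary. The ontology $\Omc_w$ consists of the
universal closures of~\eqref{ax:c1}--\eqref{ax:f4} below.

\paragraph{Values.}
Unary symbols $B_1,\dots,B_n$ assign an \emph{address} below $2^n$ to each
element. Let $\mn{same}(u,u')$, $\mn{less}(u,u')$, and $\mn{flip}_i(u,u')$
say that the address of $u$ is equal to that of $u'$, is smaller, or differs
from it exactly in bit~$i$. These are Boolean combinations of unary atoms of
polynomial size. Like all such combinations, they are in UNF once negations
are pushed inwards. With a binary symbol $\mn{Bit}$ and a unary symbol
$\mn{One}$, put
\begin{align*}
\mn{diff}(u,u')={}&(\mn{One}(u)\leftrightarrow\neg\mn{One}(u')),\qquad
\mn{agree}(u,u')=(\mn{One}(u)\leftrightarrow\mn{One}(u')),\\
\mn{neq}(x,y)={}&\exists uu'(\mn{Bit}(x,u)\wedge\mn{Bit}(y,u')\wedge
\mn{same}(u,u')\wedge\mn{diff}(u,u')),
\end{align*}
and include
\begin{align}
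&\exists u\,\mn{Bit}(x,u)\wedge\neg\mn{neq}(x,x),\label{ax:c1}\\
&\mn{Bit}(x,u)\rightarrow\exists u'(\mn{Bit}(x,u')\wedge\mn{flip}_i(u,u'))
\qquad(1\le i\le n).\label{ax:c2}
\end{align}
Every element $x$ then has $\mn{Bit}$-successors with all addresses, and
those with equal addresses agree on $\mn{One}$. They thus spell a number
$\val(x)<L$. Conversely, on a domain with at least $2^{n+1}$ elements, every
function into $\{0,\dots,L-1\}$ arises as $\val$: pick one element for each
combination of an address and a bit, and let each $x$ point to those that
describe its value. When we build models, it is therefore enough to specify
$\val$.

The formula $\mn{neq}(x,y)$ expresses $\val(x)\neq\val(y)$. We also use
\begin{align*}
\mn{zero}(x)={}&\neg\exists u(\mn{Bit}(x,u)\wedge\mn{One}(u)),\\
\mn{max}(x)={}&\neg\exists u(\mn{Bit}(x,u)\wedge\neg\mn{One}(u)),\\
\mn{low}(x,u)={}&\exists u''(\mn{Bit}(x,u'')\wedge\mn{less}(u'',u)\wedge
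\neg\mn{One}(u'')),\\
\mn{ninc}(x,y)={}&\exists uu'\big(\mn{Bit}(y,u')\wedge\mn{same}(u,u')\wedge{}\\
&\qquad\big((\mn{Bit}(x,u)\wedge\mn{low}(x,u)\wedge\mn{diff}(u,u'))\vee{}\\
&\qquad\phantom{\big(}(\mn{Bit}(x,u)\wedge\neg\mn{low}(x,u)\wedge
\mn{agree}(u,u'))\big)\big).
\end{align*}
All of these are in GNF. Incrementing a number flips a bit iff no lower bit
is zero, so $\mn{ninc}(x,y)$ expresses $\val(y)\not\equiv\val(x)+1\pmod L$.

\paragraph{Tests.}
Let $\mn{cell}(x)=\bigvee_{\gamma\in\Gamma}A_\gamma(x)$. The next sentences
ensure that unraveling along $E$ from the end of an $S$-edge gives a
$\Gamma$-tree. Here $\gamma\ne\gamma'$ and $q$ is universal.
\begin{align}
&S(x,y)\vee E(x,y)\rightarrow\mn{cell}(y),\label{ax:t1}\\
&\mn{cell}(x)\rightarrow\exists y\,E(x,y),\qquad
\neg(A_\gamma(x)\wedge A_{\gamma'}(x)),\label{ax:t2}\\
&E(x,y)\wedge A_{(q,c,d)}(y)\rightarrow
\exists y'(E(x,y')\wedge A_{(q,c,1-d)}(y')).\label{ax:t3}
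\end{align}
Values are incremented along $E$. A window
$\vec\gamma=(\gamma,\gamma',\gamma'')\in\Gamma^3$ that ends at value $0$ is
remembered by a unary symbol $J_{\vec\gamma}$ until the value is $L-1$:
\begin{align}
&\neg(E(x,y)\wedge\mn{ninc}(x,y)),\label{ax:t4}\\
&A_\gamma(x)\wedge E(x,y)\wedge A_{\gamma'}(y)\wedge E(y,z)\wedge
A_{\gamma''}(z)\wedge\mn{zero}(z)\rightarrow J_{\vec\gamma}(z),\label{ax:t5}\\
&J_{\vec\gamma}(x)\wedge\neg\mn{max}(x)\wedge E(x,y)\rightarrow
J_{\vec\gamma}(y),\label{ax:t6}\\
&J_{\vec\gamma}(x)\wedge\mn{max}(x)\rightarrow
\textstyle\bigvee_{\delta\in\Delta(\vec\gamma)}A_\delta(x).\label{ax:t7}
\end{align}
Unary symbols $I_0,\dots,I_{n+1}$ check the initial configuration if the root
has value~$0$:
\begin{align}
&S(x,y)\wedge\mn{zero}(y)\rightarrow I_0(y),\label{ax:t8}\\
&I_j(x)\wedge E(x,y)\rightarrow I_{j+1}(y)\qquad(j\le n),\label{ax:t9}\\
&I_{n+1}(x)\wedge\neg\mn{zero}(x)\wedge E(x,y)\rightarrow I_{n+1}(y),
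\label{ax:t10}\\
&I_j(x)\rightarrow A_{\iota_j}(x)\qquad(j\le n+1).\label{ax:t11}
\end{align}

Suppose that $S(x,y)$ holds and $\val(y)=v$. On an $E$-path from $y$, the
element at position $i$ has value $v+i \bmod L$. If this value is $0$ and
$i\ge2$, then the window ending at position $i$ is remembered at positions
$i,\dots,i+L-1$ and checked at the last of them. If $v=0$, then each position
$j\le L$ satisfies $I_{\min(j,n+1)}$. We obtain:
\begin{itemize}
\item[$(\ast)$] in a model of $\Omc_w$ with $S(x,y)$, every $E$-path from $y$
spells a word that passes test $\val(y)$.
\end{itemize}
Conversely, take a $\Gamma$-tree that passes test $v$ and whose root is its
only node with an incoming $S$-edge. Give the nodes at depth $i$ the value
$v+i\bmod L$, and make the symbols $J_{\vec\gamma}$ and $I_j$ true at exactly
the positions just described. Then \eqref{ax:t1}--\eqref{ax:t11} hold on the
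tree. We call this its \emph{$v$-expansion}.

\paragraph{Sources.}
Let $R^k(x,y)$ be the conjunctive query stating that an $R$-path of length
$k$ leads from $x$ to $y$, where $R^0(x,y)$ is $x=y$. With a binary symbol
$\mn{Next}$ and unary symbols $\mn{Src}$ and $\mn{Pre}$, we finally include
\begin{align}
&H(x,y)\rightarrow\mn{Src}(x)\wedge R^2(x,y)\wedge{}\notag\\
&\hspace*{22mm}\exists x'(\mn{Next}(x,x')\wedge R^2(x,x')\wedge H(x',y)),
\label{ax:f1}\\
&\neg(\mn{Next}(x,x')\wedge\mn{ninc}(x,x')),\label{ax:f2}\\
&\mn{Src}(x)\rightarrow\mn{Pre}(x),\qquad
R(x,y)\wedge\mn{Pre}(y)\rightarrow\mn{Pre}(x),\label{ax:f3}\\
&\neg(\mn{Pre}(x)\wedge S(x,y)\wedge\mn{Src}(z)\wedge R^2(z,y)\wedge
\mn{neq}(z,y)).\label{ax:f4}
\end{align}
This completes $\Omc_w$, which is a GNF-ontology computable in polynomial
time. Let $\Kmc=(\Omc_w,\Dmc)$. By~\eqref{ax:f1} and~\eqref{ax:f2}, every
model of $\Kmc$ contains elements $z_0=a_1,z_1,z_2,\dots$ with
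\begin{equation}\label{eq:sources}
\mn{Src}(z_i),\quad R^{2i}(a_1,z_i),\quad R^2(z_i,a_2),\quad
\val(z_i)\equiv\val(a_1)+i\pmod L.
\end{equation}
If $S(a_1,a_2)$ held, then~\eqref{ax:f4} would give
$\val(z_0)=\val(a_2)=\val(z_1)$, which is false. This proves Point~1 of
Theorem~\ref{thm:lower}. The next two lemmas prove Points~2 and~3.

\begin{lemma}\label{lem:reject}
If $M$ rejects $w$, then some UNF$(\Sigma)$-formula $\chi$ strongly separates
$(\Kmc,\{\vec a\},\{\vec b\})$.
\end{lemma}

\begin{proof}
Let $\theta_v^k(y)$ say that no $E$-path from $y$ spells a word of length at
most $k$ that fails test $v$. This is a conjunction of negated conjunctive
queries with one free variable, and hence in UNF$(\Sigma)$. Suppose that a
model of \eqref{ax:t1}--\eqref{ax:t3} has an element that satisfies
$\mn{cell}$ and all $\theta_v^k$. Unraveling from it gives a $\Gamma$-tree
that passes all tests, contrary to Lemma~\ref{lem:atm}. By compactness, there
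is thus a $k$ such that $\mn{cell}(y)\wedge\bigwedge_{v<L}\theta_v^k(y)$ is
unsatisfiable in models of $\Omc_w$. Define
\begin{align*}
\eta_{i,v}(z)&=\neg\exists xy\big(R^{2i}(x,z)\wedge R^2(z,y)\wedge S(x,y)
\wedge\neg\theta_v^k(y)\big),\\
\chi(x_1,x_2)&=\bigwedge_{v<L}\ \bigvee_{i<L}\exists z
\big(R^{2i}(x_1,z)\wedge R^2(z,x_2)\wedge\eta_{i,v}(z)\big).
\end{align*}
Then $\chi$ is in UNF$(\Sigma)$. Consider any model of $\Kmc$.

To see that $\chi(\vec a)$ holds, let $v<L$ and use~\eqref{eq:sources} to
choose $i<L$ with $\val(z_i)=v$. It suffices to show $\eta_{i,v}(z_i)$.
Assume $R^{2i}(x,z_i)$, $R^2(z_i,y)$, and $S(x,y)$. Then $\mn{Pre}(x)$ holds
by~\eqref{ax:f3}, so $\val(y)=v$ by~\eqref{ax:f4}, and so $\theta_v^k(y)$
by~$(\ast)$.

Now assume that $\chi(\vec b)$ holds. Since $S(b_1,b_2)$, we can instantiate
$x,y$ in $\eta_{i,v}$ with $b_1,b_2$. This gives $\theta_v^k(b_2)$ for every
$v<L$. As $\mn{cell}(b_2)$ holds by~\eqref{ax:t1}, we have a contradiction to
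the choice of $k$. \qed
\end{proof}

\begin{lemma}\label{lem:accept}
If $M$ accepts $w$, then $\Kmc$ has a model $\Amf$ with
$\Amf,\vec a^{\Amf}\Rightarrow\Amf,\vec b^{\Amf}$.
\end{lemma}

\begin{proof}
Let $\Gmf$ have the elements $y$ and $z_i,p_i,r_i$ and the facts
\[
R(z_i,p_i),\quad R(p_i,z_{i+1}),\quad R(z_i,r_i),\quad R(r_i,y)
\qquad(i\ge0).
\]
Obtain $\Wmf$ from $\Gmf$ by adding $S(z_0,y)$ and a $\Gamma$-tree with root
$y$ that passes all tests. We define $\Amf$ as an expansion of $\Gmf[\Wmf]$.
Elements without a superscript are those of $\Gmf$. Put
\[
H^{\Amf}=\{(z_i,y)\mid i\ge0\},\quad
\mn{Next}^{\Amf}=\{(z_i,z_{i+1})\mid i\ge0\},\quad
\mn{Src}^{\Amf}=\{z_i\mid i\ge0\}.
\]
Let $\mn{Pre}^{\Amf}$ contain the elements from which some $z_i$ is reachable
along $R$, and let $\val(z_i)=i\bmod L$.

Every fact $\beta$ of $\Gmf$ contains exactly one of $y,z_0,z_1,\dots$. If it
contains $z_i$, then the whole tree in $\Wmf_\beta$ is private, and we use
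its $(i\bmod L)$-expansion. If it contains $y$, we use the $0$-expansion. The
trees of the second kind share only their root $y$, on which their expansions
agree. All other elements get the value $0$.

By construction, \eqref{ax:c1}--\eqref{ax:f3} hold. For~\eqref{ax:f4}, note
that the only $S$-facts are the copies $S(z_0^\beta,y^\beta)$. We distinguish
two cases.
\begin{itemize}
\item $\beta$ contains $y$. An $R$-path from $z_0^\beta$ can leave the
private part of $\Wmf_\beta$ only at an element of $\beta=R(r_i,y)$. From
there it can only continue to $y$ or a copy of $y$, and these have no
$R$-successors. Hence $z_0^\beta\notin\mn{Pre}^{\Amf}$.
\item $\beta$ contains $z_i$. Assume $R^2(z_j,y^\beta)$. As $y^\beta$ is
private, the middle element of the path is in $\Wmf_\beta$, and folding the
path into $\Wmf$ shows that it is $r_j^\beta$. If $r_j^\beta$ is private,
then $z_j$ is in $\Wmf_\beta$ and thus occurs in $\beta$. Otherwise $r_j$
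occurs in $\beta$, and so $\beta=R(z_j,r_j)$. In both cases $j=i$, and hence
$\val(z_j)=\val(y^\beta)$.
\end{itemize}
Interpret $\vec a$ as $(z_0,y)$ and $\vec b$ as $(z_0^\beta,y^\beta)$ for
$\beta=R(z_1,p_1)$. Then $\Amf$ is a model of $\Kmc$, and
$\Amf,\vec a^{\Amf}\Rightarrow\Amf,\vec b^{\Amf}$ by~\eqref{eq:chain}. \qed
\end{proof}

This finishes the proofs of Theorems~\ref{thm:lower} and~\ref{thm:main}. The
four constants denote distinct elements of $\Amf$, so the lower bound also
holds under the unique name assumption.

\section{Strong Separability by Boolean Combinations}\label{sec:bool}

Let GNF$_k$ consist of all Boolean combinations of at most $k$ distinct
GNF-formulas. Thus GNF$_1$ contains the GNF-formulas and their negations. We
first show that the union of these languages has the two properties
that~\cite{JLPW20} ascribes to GNF.

\begin{theorem}\label{thm:bool}
There is a polynomial $p$ such that the following conditions are equivalent
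for every labeled GNF-KB $(\Kmc,P,N)$ and $\Sigma\subseteq\sig(\Kmc)$:
\begin{enumerate}
\item $(\Kmc,P,N)$ is strongly FO$(\Sigma)$-separable;
\item $(\Kmc,P,N)$ is strongly GNF$_k(\Sigma)$-separable for
$k=|P|\cdot|N|\cdot2^{2^{p(||\Kmc||)}}$.
\end{enumerate}
Deciding them is \TwoExp-complete. They are equivalent to strong
GNF$(\Sigma)$-separability if $[\vec a]$ is $\Sigma$-guarded in the database
for all $\vec a\in P$, and also if $\Sigma=\sig(\Kmc)$.
\end{theorem}

\begin{proof}
We assume $P=\{\vec a\}$ and $N=\{\vec b\}$ and use the normal form and the
types of Section~\ref{sec:upper}. The \emph{profile} of a tuple in a model of
$\Kmc$ consists of its type and the equalities among its components. Each
profile is FO-definable. Both $\vec a$ and $\vec b$ contain at most $\ell$
distinct constants, so they have at most doubly exponentially many profiles.
The following claim is a variant of the amalgamation argument for the CIP
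in~\cite{BBC18}, in which the two directions may be witnessed by different
models.

\medskip\noindent\textit{Claim.} Let $\Amf,\Amf',\Bmf,\Bmf'$ be
$\omega$-saturated models of $\Kmc$ with
$\Amf,\vec a^{\Amf}\Rightarrow\Bmf,\vec b^{\Bmf}$ and
$\Bmf',\vec b^{\Bmf'}\Rightarrow\Amf',\vec a^{\Amf'}$. Assume that $\vec a$
has the same profile in $\Amf$ and $\Amf'$, and $\vec b$ has the same profile
in $\Bmf$ and $\Bmf'$. Then Condition~1 fails.

\medskip\noindent\textit{Proof of the Claim.} We build a tree of bags. Each
bag carries an assignment $f$ into $\Amf$ or $\Amf'$ and an assignment $g$
into $\Bmf$ or $\Bmf'$. It is declared to be either a \emph{left bag}, in
which case $f$ is injective and $f\Rightarrow g$, or a \emph{right bag}, in
which case $g$ is injective and $g\Rightarrow f$. Adjacent bags will agree on
the restrictions of both $\tp(f)$ and $\tp(g)$ to their intersection.

We start with a left bag that $f$ maps onto
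$\{c^{\Amf}\mid c\in\cons(\Dmc)\}$ and an adjacent right bag that $g$ maps
onto $\{c^{\Bmf'}\mid c\in\cons(\Dmc)\}$. Since $\Rightarrow$ preserves
equalities, the four tuples in the claim satisfy the same equalities. We can
thus let the two bags intersect in $[\vec c]$, where $\vec c$ is the preimage
of $\vec a^{\Amf}$ in the first bag and of $\vec b^{\Bmf'}$ in the second. By
Lemma~\ref{lem:basic}(2), we find the missing assignments, extending
$\vec c\mapsto\vec b^{\Bmf}$ in the first bag and
$\vec c\mapsto\vec a^{\Amf'}$ in the second. The types agree on $[\vec c]$ by
the assumption on profiles.

The bags define two structures on their union. To $\Cmf_1$, a left bag
contributes all facts of $\tp(f)$ and a right bag contributes the
$\Sigma$-facts of $\tp(g)$. Symmetrically, to $\Cmf_2$ a right bag
contributes all facts of $\tp(g)$ and a left bag the $\Sigma$-facts of
$\tp(f)$. So $\Cmf_1$ and $\Cmf_2$ have the same $\Sigma$-reduct.

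Suppose that a bag contributes to $\Cmf_1$ a fact or an element that matches
the body of a rule, and let $Z$ be the set of elements involved. Then $f|Z$
is injective and $f|Z\Rightarrow g|Z$. For right bags, this follows from
Lemma~\ref{lem:basic}(3) since $g(Z)$ is $\Sigma$-guarded. Attach a new left
bag that consists of $Z$ and fresh elements. In it, extend $f|Z$ injectively
to cover witnesses for the rule, and extend $g|Z$ by
Lemma~\ref{lem:basic}(2). Treat $\Cmf_2$ symmetrically, and repeat
exhaustively.

In the limit, both structures satisfy all rules. The types $\tp(f)$ form a
typed decomposition of $\Cmf_1$ and the types $\tp(g)$ form one of $\Cmf_2$,
so the denials hold by Lemma~\ref{lem:denial}. The first bag makes $\Cmf_1$ a
model of $\Kmc$ in which $\vec a$ denotes $\vec c$. The second makes $\Cmf_2$
a model of $\Kmc$ in which $\vec b$ denotes $\vec c$. Hence no
FO$(\Sigma)$-formula separates, and the claim is proved.

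\medskip
Now assume Condition~1, and let $\tau$ and $\tau'$ be profiles of $\vec a$
and $\vec b$. Apply Lemma~\ref{lem:basic}(1) to $\varphi_{\vec a}\wedge\tau$
and $\varphi_{\vec b}\wedge\tau'$ in both orders. By the claim, its
conclusion fails for one of the two orders. So there is a formula
$\lambda_{\tau,\tau'}$, either in GNF$(\Sigma)$ or the negation of such a
formula, with
\[
\varphi_{\vec a}\wedge\tau\models\lambda_{\tau,\tau'}\models
\neg(\varphi_{\vec b}\wedge\tau').
\]
Then $\bigvee_\tau\bigwedge_{\tau'}\lambda_{\tau,\tau'}$ witnesses
Condition~2. The converse implication is trivial.

The complexity is obtained as in~\cite{JLPW20}. By Craig interpolation for
FO, Condition~1 holds iff the GNF-sentence
$\exists\vec x(\varphi_{\vec a}\wedge\varphi_{\vec b})$ is unsatisfiable once
the non-$\Sigma$-symbols of its two conjuncts are renamed apart. For
hardness, take the database $\{A(a),A(b)\}$ with $A$ fresh. Then $a$ and $b$
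are separable iff the ontology is unsatisfiable.

Suppose finally that $[\vec a]$ is $\Sigma$-guarded in the database and that
no GNF$(\Sigma)$-formula separates. By Points~1 and~3 of
Lemma~\ref{lem:basic}, the claim applies with $\Amf'=\Amf$ and $\Bmf'=\Bmf$,
so Condition~1 fails. If $\Sigma=\sig(\Kmc)$, then $\varphi_{\vec a}$, taken
for the original KB, is in GNF$(\Sigma)$. It implies every separating
formula, and so it separates if any formula does. \qed
\end{proof}

Thus Theorem~\ref{thm:lower} needs both unguarded examples and a restricted
signature. We next show that the bound on $k$ is essentially optimal, using
the usual argument for difference hierarchies. Let
$\Amf,\vec c_0\Rightarrow\cdots\Rightarrow\Amf,\vec c_m$. A
GNF$(\Sigma)$-formula changes its truth value at most once along this chain.
Hence a GNF$_k(\Sigma)$-formula that changes its value at every step has
$k\ge m$.

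\begin{theorem}\label{thm:number}
Let $\Sigma=\{R\}$. For every $n\ge2$ there is a labeled GNF-KB of size
polynomial in $n$, with relations of arity at most two and with one positive
and one negative pair, that is strongly FO$(\Sigma)$-separable but not
strongly GNF$_k(\Sigma)$-separable for any $k<2^{2^n}-3$.
\end{theorem}

\begin{proof}
Let $L=2^{2^n}$ and $\mn{inc}(x,y)=\neg\mn{ninc}(x,y)\wedge\neg\mn{max}(x)$,
which expresses $\val(y)=\val(x)+1$. The ontology contains \eqref{ax:c1},
\eqref{ax:c2}, and
\begin{align*}
R(x,y)&\rightarrow\neg\mn{neq}(x,y)\vee\mn{inc}(x,y)\vee\mn{inc}(y,x),\\
H(x,y)&\rightarrow\mn{zero}(y)\wedge\big(x=y\vee
\exists x'(R(x,x')\wedge\mn{inc}(x',x)\wedge H(x',y))\big).
\end{align*}
The negations of $\mn{neq}$ and $\mn{ninc}$ can be guarded by the $R$-atoms.
The ontology also states that the unary symbols $\mn{Even}$ and $\mn{Odd}$
hold exactly at the elements with even and odd value. The database is
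$\{H(a_1,a_2),\mn{Even}(a_1),H(b_1,b_2),\mn{Odd}(b_1)\}$.

If $H(x,y)$ holds in a model, then the second displayed sentence gives an
$R$-path of length $\val(x)$ from $x$ to $y$. The first excludes a shorter
one, as $\val(y)=0$. So $\vec a$ is strongly separated from $\vec b$ by the
FO$(\Sigma)$-formula which says that the shortest $R$-path from $x_1$ to
$x_2$ has an even length below $L$.

Let $\Wmf$ consist of two elements $c,d$ and internally disjoint $R$-paths
from $c$ to $d$ of the lengths $2,\dots,L-1$. For $2\le v<L$, let $\Gmf_v$ be
the union of the paths of length at least $v$. Let $\Amf$ be the disjoint
union of all $\Gmf_v[\Wmf]$, and let $(c_v,d_v)$ be the pair $(c,d)$ in the
component for $v$. In this component, let $\val(x)$ be the undirected
distance from $x$ to $d_v$, cut off at $L-1$. Let $H(x,d_v)$ hold for the
elements $x$ on the path of length $v$ in $\Gmf_v$. Copies of $\Wmf$ are
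attached along single edges and so do not shorten distances between elements
of $\Gmf_v$. The values on this path are therefore $v,v-1,\dots,0$, and
$\Amf$ is a model of the ontology.

We obtain a model of the KB by interpreting $\vec a$ as $(c_v,d_v)$ for any
even $v$ and $\vec b$ as $(c_{v'},d_{v'})$ for any odd $v'$. A separating
formula is thus true of $(c_v,d_v)$ iff $v$ is even. By~\eqref{eq:chain},
\[
\Amf,(c_{L-1},d_{L-1})\Rightarrow\Amf,(c_{L-2},d_{L-2})\Rightarrow\cdots
\Rightarrow\Amf,(c_2,d_2).
\]
This chain has $L-3$ steps, and so $k\ge L-3$. \qed
\end{proof}

Finally, no fixed number of formulas brings the complexity down.

\begin{theorem}\label{thm:fixedk}
For every fixed $k\ge1$, strong GNF$_k(\Sigma)$-separability of labeled
GNF-KBs is \ThreeExp-hard. This holds for relations of arity at most two,
examples that are pairs, and a database and a signature $\Sigma$ that depend
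only on $k$.
\end{theorem}

\begin{proof}
We extend the reduction of Section~\ref{sec:lower}. For $1\le j\le k$, take
new binary symbols $Q_j\in\Sigma$ and $U_j\notin\Sigma$, and add
$\neg\exists xy(U_j(x,y)\wedge Q_j^2(x,y))$ to $\Omc_w$. Take new pairs of
constants $\vec a_0,\dots,\vec a_{k-1}$, and put $\vec a_k=\vec a$ and
$\vec a_{k+1}=\vec b$. If $j\le i$, add to the database a $Q_j$-path of
length two from the first component of $\vec a_i$ to the second, through a
fresh constant. If $j>i$, add $U_j(\vec a_i)$. The example $\vec a_i$ is
positive if $i\equiv k\pmod2$ and negative otherwise.

Assume that $M$ rejects $w$, and let $\chi$ be as in Lemma~\ref{lem:reject}.
Consider the $k$ formulas $Q_1^2,\dots,Q_{k-1}^2,Q_k^2\wedge\chi$. In every
model, exactly $i$ of them are true of $\vec a_i$ for $i\le k$, and exactly
$k-1$ are true of $\vec a_{k+1}$. The parity of this number separates the
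examples.

Assume that $M$ accepts $w$. Add to the structure $\Wmf$ from the proof of
Lemma~\ref{lem:accept} the paths $Q_j(z_0,s_j),Q_j(s_j,y)$ with fresh
elements $s_j$. For $0\le i\le k$, let $\Gmf_i$ be $\Gmf$ together with the
first $i$ of these paths. Every fact of $\Gmf_i$ still contains exactly one
of $y,z_0,z_1,\dots$, and the $s_j$ occur in no $R$-fact. We can therefore
expand each $\Gmf_i[\Wmf]$ as before, and the same two cases show
that~\eqref{ax:f4} holds. For $j>i$, add $U_j(z_0,y)$. There is no $Q_j$-path
of length two from $z_0$ to $y$ in $\Gmf_i[\Wmf]$, since its middle element
would be private to a copy $\Wmf_\beta$ with both $z_0$ and $y$ in $\beta$.

Let $\Amf$ be the disjoint union of these structures. For $i\le k$, interpret
$\vec a_i$ as $(z_0,y)$ in the component for $i$. Interpret $\vec b$ as
before, in the component for $k$, and the remaining constants as the
corresponding copies of the $s_j$. Then $\Amf$ is a model of the KB.
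By~\eqref{eq:chain}, the examples $\vec a_0,\dots,\vec a_{k+1}$ form a chain
with $k+1$ steps and alternating labels. Hence no GNF$_k(\Sigma)$-formula
separates them. \qed
\end{proof}

\section{Conclusion}

For GNF, Craig interpolation settles strong separability with signature when
the positive examples are guarded. For unguarded pairs, the problem is one
exponential harder than satisfiability, and doubly exponentially many
GNF-formulas may have to be combined to match the separating power of FO.
Several questions are left open. Is the lower bound of
Theorem~\ref{thm:fixedk} tight, and can the least $k$ for which a
GNF$_k$-separator exists be computed in triple exponential time? Our decision
procedure relies on compactness and does not produce a separating formula.
How large can the smallest one be? Finally, our reduction uses a binary guard
in~\eqref{ax:f1} and unguarded quantification in~\eqref{ax:f4}. It therefore
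does not determine the complexity of separating tuples by GNF-formulas when
the ontology is formulated in UNF or in GF.

\end{document}
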